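# Symmetric Properties in Nonconvex Programming Problems

Claude

*Autonomous unpublished manuscript*

Let $X$ and $Y$ be reflexive real Banach spaces with duals $\tilde X$ and $\tilde Y$. Both pairings are written $\langle\cdot,\cdot\rangle$. Fix two functions
$$\varphi: X\times\tilde Y\to\mathbb R\cup\{+\infty\},\qquad \check\varphi: Y\times\tilde X\to\mathbb R\cup\{+\infty\}.$$
To a bounded linear mapping $A:X\to\tilde Y$, with adjoint $A^*:Y\to\tilde X$, and to $f\in\tilde X$, $g\in\tilde Y$ we attach the programs

$$M(A,f,g):=\sup\{\langle f,x\rangle-\varphi(x,Ax+g)\mid x\in X\},\tag{1}$$

$$\check M(A,f,g):=\sup\{\langle g,y\rangle-\check\varphi(y,A^*y+f)\mid y\in Y\}.\tag{2}$$

For real $c$, the *level sets* $S(A,f,g,c)\subseteq X$ and $\check S(A,f,g,c)\subseteq Y$ consist of the points where the objective of (1), respectively (2), is at least $c$.

Both programs ask for a maximum, and in general neither objective is concave. Oettli and Yamasaki [7], following Ohtsuka [8], proved the symmetric property $M=\check M$ for indicator functions of certain unions of convex cones. Their tool was the duality theorem of linear programming. We ask which pairs $\varphi,\check\varphi$ behave in this way, and what the two programs share besides their value. The answers obtained here are the following.

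- For semialgebraic functions in finite dimensions, we characterize the pairs whose level sets always have equal Euler characteristics. No convexity is assumed. It suffices to test a single matrix, for instance $A=0$. For lower semicontinuous pairs, $M=\check M$ then follows under condition (B) below (Theorem 1).
- Let $\varphi,\check\varphi$ be the two partial conjugates of an upper semicontinuous, separately convex function. In finite dimensions their level sets have isomorphic cohomology with compact supports, without any constraint qualification (Theorem 2). In reflexive spaces the upper semicontinuous envelopes of $M$ and $\check M$ agree under (B) (Theorem 3).
- Let $\varphi$ be convex and lower semicontinuous in $x$, with a bounded domain, and uniformly Lipschitz in its second variable. Then some $\check\varphi$ gives $M=\check M$ for all data if and only if $M(0,f,g)$ is convex in $g$ (Theorem 4).
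- Ohtsuka's identity holds for every nonnegative measurable kernel and positive measurable $f,g$, on any measurable space (Theorem 5).

The condition just mentioned concerns given $A,f,g$:

(B) The functions $M(A,\cdot,\cdot)$ and $\check M(A,\cdot,\cdot)$ are bounded above on a neighborhood of $(f,g)$.

Under (B) there are $C$ and $r>0$ such that

$$\langle f',x\rangle-\varphi(x,Ax+g')\le C-r\|x\|\quad\text{for all } x\in X,\ \|f'-f\|\le r,\ \|g'-g\|\le r.\tag{3}$$

To see this, add to $f'$ a functional of norm at most $r$ which takes the value $r\|x\|$ at $x$. The corresponding estimate holds for (2).

Until further notice let $X=\tilde X=\mathbb R^n$ and $Y=\tilde Y=\mathbb R^m$. A function is called semialgebraic if its epigraph is. The Euler characteristic $\chi(Z)$ of a semialgebraic set is the sum of $(-1)^{\dim\sigma}$ over the cells $\sigma$ of a cell decomposition of $Z$. We use the following standard facts [3], [5], [15].

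The function $\chi$ is additive on disjoint unions and invariant under semialgebraic bijections. On locally compact sets it is the Euler characteristic of cohomology with compact supports, so on compact sets it is the usual one. It equals $(-1)^d$ on a nonempty relatively open convex set of dimension $d$, and $0$ on a closed half-space. Finally, let $Z\subseteq\mathbb R^p\times\mathbb R^q$ have fibers $Z_b$, $b\in\mathbb R^p$. Then $\chi(Z_b)$ takes finitely many values, each on a semialgebraic set, and

$$\chi(Z)=\sum_j j\,\chi\{b\mid\chi(Z_b)=j\}.\tag{4}$$

**Lemma 1.** *Let $u:\mathbb R^p\to\mathbb R^q$ and $v:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ be semialgebraic. Then*
$$\chi\{(b,z)\mid\langle u(b),z\rangle+v(b)\le0\}=(-1)^q\,\chi\{b\mid u(b)=0,\ v(b)\le0\}.$$

Proof: The fiber over $b$ is $\mathbb R^q$ if $u(b)=0$ and $v(b)\le0$. Otherwise it is empty or a closed half-space. Apply (4). q.e.d.

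For $y\in Y$, $\xi\in\tilde X$ and real $t$ put
$$T(y,\xi,t):=\{(x,\eta)\mid\varphi(x,\eta)-\langle\xi,x\rangle+\langle\eta,y\rangle\le t\}.$$
We compare three conditions:

(A.1) $\chi(S(A,f,g,c))=\chi(\check S(A,f,g,c))$ for all $A,f,g,c$.

(A.2) There is a matrix $A_0$ such that $\chi(S(A_0,f,g,c))=\chi(\check S(A_0,f,g,c))$ for all $f,g,c$.

(A.3) For all $y,\xi,t$, the number $\chi(T(y,\xi,t))$ is $0$ if $t<\check\varphi(y,\xi)$, and $(-1)^m$ if $t\ge\check\varphi(y,\xi)$.

**Theorem 1.** *Let $X=\mathbb R^n$, $Y=\mathbb R^m$, and let $\varphi,\check\varphi$ be semialgebraic. Then* (A.1), (A.2), (A.3) *are equivalent. If they hold and $\varphi,\check\varphi$ are lower semicontinuous, then $M(A,f,g)=\check M(A,f,g)$ for all data satisfying* (B).

Proof: a) Clearly (A.1) implies (A.2). Assume (A.2), fix $y_0,\xi,t$, and put $f:=\xi-A_0^*y_0$. Consider
$$Z:=\{(g,x)\mid x\in S(A_0,f,g,\langle g,y_0\rangle-t)\},$$
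$$\check Z:=\{(g,y)\mid y\in\check S(A_0,f,g,\langle g,y_0\rangle-t)\}.$$
By (A.2) and (4) we have $\chi(Z)=\chi(\check Z)$. The substitution $\eta=A_0x+g$ maps $Z$ bijectively onto $T(y_0,\xi,t)$. The set $\check Z$ is described by
$$\langle g,y_0-y\rangle+\check\varphi(y,A_0^*y+f)-t\le0.$$
By Lemma 1, with $b=y$ and $z=g$, its Euler characteristic is $(-1)^m$ if $\check\varphi(y_0,\xi)\le t$, and $0$ otherwise. This is (A.3).

b) Assume (A.3), fix $A,f,g,c$, and let
$$W:=\{(x,\eta,y)\mid\langle\eta-Ax-g,y\rangle+\varphi(x,\eta)-\langle f,x\rangle+c\le0\}.$$
Lemma 1, with $z=y$, gives $\chi(W)=(-1)^m\chi(S(A,f,g,c))$. The fiber of $W$ over $y$ is $T(y,A^*y+f,\langle g,y\rangle-c)$. By (A.3) its Euler characteristic is $(-1)^m$ for $y\in\check S(A,f,g,c)$, and $0$ for other $y$. Now (4) yields (A.1).

c) Assume (A.1), lower semicontinuity and (B). By (3), for data near $(f,g)$ the level sets are compact, and uniformly bounded at each level. Hence $M(A,\cdot,\cdot)$ and $\check M(A,\cdot,\cdot)$ are upper semicontinuous there, and finite values are attained.

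Suppose $M(A,f,g)>-\infty$. The convex function $M(A,\cdot,g)$ is then finite near $f$. So it is continuous there, and differentiable at points $f_k\to f$. Every optimal solution is a subgradient of this function. Therefore, with $c_k:=M(A,f_k,g)$, the set $S(A,f_k,g,c_k)$ is a single point. By (A.1), $\check S(A,f_k,g,c_k)$ is nonempty. Consequently
$$\check M(A,f,g)\ge\limsup_k\check M(A,f_k,g)\ge\lim_k c_k=M(A,f,g).$$
If $M(A,f,g)=-\infty$, this inequality is trivial. Exchanging the two programs gives the reverse inequality. q.e.d.

Some comments on these conditions are in order. By (A.3), a function $\varphi$ has at most one partner $\check\varphi$ satisfying (A.1). It has one exactly when each function $t\mapsto(-1)^m\chi(T(y,\xi,t))$ is either zero or the characteristic function of a half-line $[t_0,\infty)$. Since (A.1) is symmetric, the partner of $\check\varphi$ is then $\varphi$.

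Condition (A.1) passes to separable sums $\varphi_1(x_1,\eta_1)+\varphi_2(x_2,\eta_2)$, with partner $\check\varphi_1+\check\varphi_2$, although $A$ may couple the blocks arbitrarily. Indeed, it is enough to take $A=0$. Write $S_1(\cdot),S_2(\cdot)$ for the level sets of the blocks, and consider
$$\{(x_1,x_2,s)\mid x_1\in S_1(s),\ x_2\in S_2(c-s)\}.$$
This set projects onto $S(0,f,g,c)$ with compact intervals as fibers. Its fiber over $s$ is $S_1(s)\times S_2(c-s)$. By (4), the Euler characteristics for the blocks determine $\chi(S(0,f,g,c))$, and the same formula gives $\chi(\check S(0,f,g,c))$.

As a first example let $m=n$, and let $P\subseteq\mathbb R^n$ be a polyhedral cone. For a face $\alpha$ of $P$, let $\alpha^+$ be the cone of linear functionals which are nonnegative on $\alpha$. Let $\varphi=\check\varphi$ be $0$ on the union of the sets $\alpha\times\alpha^+$, and $+\infty$ elsewhere. Then (1) and (2) are the problems (9) and (10) of [7] for the family of faces of $P$.

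Here $S(0,f,g,c)$ is the disjoint union of the sets $\{x\in\operatorname{ri}\alpha\mid\langle f,x\rangle\ge c\}$ over the faces with $g\in\alpha^+$. Each such set arises from $\operatorname{ri}\alpha$ by removing a relatively open convex subset. So its Euler characteristic vanishes unless nothing is removed, that is, unless $c\le0$ and $f\in\alpha^+$. Thus $\chi(S(0,f,g,c))$ is $0$ for $c>0$, and for $c\le0$ it is
$$\sum_{\alpha:\ f,g\in\alpha^+}(-1)^{\dim\alpha}.$$
This expression is symmetric in $f$ and $g$, so (A.2) holds. The case $P=\mathbb R_+$, $A=0$, $f=1$, $g=0$ gives $M=+\infty$ and $\check M=0$. Hence (B) cannot simply be omitted from Theorem 1.

As a second example let $m=n=1$, and let $\varphi(x,\eta)-x\eta$ be semialgebraic and Lipschitz. Suppose that the graph of $\varphi$ is a saddle surface. By this we mean that, after subtraction of any linear function, $\varphi$ attains its maximum and its minimum over any nonempty compact set on the boundary of that set. Then (A.3) holds with the mountain pass value

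$$\check\varphi(y,\xi):=\sup_\gamma\ \min_{(x,\eta)\in\gamma}\,\big(\varphi(x,\eta)-\xi x+\eta y\big).\tag{5}$$

Here $\gamma$ runs over the paths which join the two ends of the diagonal $x=\eta$ and coincide with it outside a bounded set.

To verify this, write $\psi:=\varphi-\xi x+\eta y$. Let $L$ be a Lipschitz constant of $\psi-x\eta$, and put $U:=\{\psi>t\}$. The set $\{\psi\le t\}$ has finitely many components, and by the saddle property none is compact. Hence the components of $U$ are simply connected, and $\chi\{\psi\le t\}=1-N$, where $N$ is their number.

Again by the saddle property, every component of $U$ is unbounded. Now $\psi$ increases with $\eta\operatorname{sgn}x$ where $|x|>L$, and with $x\operatorname{sgn}\eta$ where $|\eta|>L$. So every component of $U$ contains an end of the diagonal. Thus $N=1$ for $t<\check\varphi(y,\xi)$, and $N=2$ otherwise, which is (A.3).

The function (5) is semialgebraic by (A.3), and lower semicontinuous as a supremum of finite concave functions. A path through $(-y,\xi)$, parallel to the diagonal over a long stretch, gives $\check\varphi(y,\xi)\ge y\xi-C'(1+|y|+|\xi|)$ with a constant $C'$. Hence (B) holds for separable sums of such functions $\varphi_i$ whenever $A+A^*$ is positive definite. For these $A$, and all $f,g$,
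$$\max_x\sum_i\big(f_ix_i-\varphi_i(x_i,(Ax+g)_i)\big)=\max_y\sum_i\big(g_iy_i-\check\varphi_i(y_i,(A^*y+f)_i)\big).$$

Next we drop the semialgebraic hypothesis and consider functions which are convex in their first variable. The relevant condition makes sense in any reflexive spaces:

(C) There is an upper semicontinuous function $h:\tilde X\times\tilde Y\to\mathbb R\cup\{+\infty\}$ such that every $h(\cdot,\eta)$ and every $h(\xi,\cdot)$ is convex and not identically $+\infty$, and

$$\varphi(x,\eta)=\sup_\xi\big(\langle\xi,x\rangle-h(\xi,\eta)\big),\qquad\check\varphi(y,\xi)=\sup_\eta\big(\langle\eta,y\rangle-h(\xi,\eta)\big).\tag{6}$$

Joint convexity of $h$ is not required. Under (C) both $\varphi$ and $\check\varphi$ are lower semicontinuous.

Let $H_c^*$ denote sheaf cohomology with compact supports and integer coefficients. On compact sets this is Čech cohomology. Besides the exact sequence of a closed subset, we use a consequence of the Leray spectral sequence [5, Chapter II]: if all fibers of a continuous map between locally compact Hausdorff spaces have $H_c^*=0$, then so does its domain.

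**Lemma 2.** *Let $Z\subseteq\mathbb R^p\times\mathbb R^q$ be closed, and suppose that $\mathbb R^q\setminus Z_b$ is convex for every $b$. Then $B:=\{b\mid Z_b=\mathbb R^q\}$ is closed, and restriction to $B\times\mathbb R^q$ gives isomorphisms $H_c^{j+q}(Z)\cong H_c^j(B)$.*

Proof: $B$ is the intersection over $z$ of the closed sets $\{b\mid(b,z)\in Z\}$. For $b\notin B$, the set $O:=\mathbb R^q\setminus Z_b$ is nonempty, open and convex. Hence $H_c^*(O)\to H_c^*(\mathbb R^q)$ is an isomorphism, and $H_c^*(Z_b)=0$. It follows that $H_c^*(Z\setminus(B\times\mathbb R^q))=0$. The exact sequence now gives
$$H_c^{j+q}(Z)\cong H_c^{j+q}(B\times\mathbb R^q)\cong H_c^j(B).$$
q.e.d.

**Theorem 2.** *Let $X=\mathbb R^n$, $Y=\mathbb R^m$, and assume* (C). *Then for all $A,f,g,c$ and all $j$,*
$$H_c^j(S(A,f,g,c))\cong H_c^j(\check S(A,f,g,c)).$$
*These isomorphisms commute with restriction from a level $c$ to a level $c'>c$.*

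*If also* (B) *holds, then $M(A,f,g)=\check M(A,f,g)$. If, in addition, each program has only finitely many local maximizers of finite value, then the two programs have equally many local maximizers of each real value.*

Proof: Let $Z$ be the closed set of all $(x,\xi,y,\eta)$ with
$$h(\xi,\eta)-\langle\xi-f,x\rangle-\langle\eta-g,y\rangle+\langle Ax,y\rangle\ge c.$$
The left side is affine in $y$, or identically $+\infty$. So Lemma 2 applies with fiber variable $y$. The resulting set $B$ consists of the $(x,\xi,\eta)$ for which either $h(\xi,\eta)=+\infty$, or
$$\eta=Ax+g\quad\text{and}\quad h(\xi,\eta)-\langle\xi-f,x\rangle\ge c.$$

Now regard $\xi$ as the fiber variable of $B$. For $\eta\ne Ax+g$ the complement of the fiber is $\{\xi\mid h(\xi,\eta)<\infty\}$, which is convex and nonempty. For $\eta=Ax+g$ it is the convex set $\{\xi\mid h(\xi,\eta)-\langle\xi-f,x\rangle<c\}$. By (6), the latter is empty exactly when $x\in S(A,f,g,c)$. A second application of Lemma 2 gives
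$$H_c^{j+n+m}(Z)\cong H_c^j(S(A,f,g,c)).$$
Eliminating first $x$ and then $\eta$ gives the same formula with $\check S$. All these isomorphisms come from restriction maps, so they are compatible with a change of level.

Under (B) the level sets are compact. A compact set is nonempty exactly when its $H^0$ is nonzero, so the optimal values agree.

For the last assertion write $S(c):=S(A,f,g,c)$. Every nonempty open and closed subset of $S(c)$ contains a local maximizer, so $S(c)$ has finitely many components. A local maximizer of value $c$ is isolated in $S(c)$, since nearby points of $S(c)$ would also be local maximizers. Conversely, a component on which the objective is constantly $c$ consists of local maximizers, and so is a point. Thus the number of local maximizers of value $c$ is the rank of the kernel of $H^0(S(c))\to H^0(S(c'))$ for $c'$ slightly above $c$. The same holds for (2), and the two kernels are isomorphic. q.e.d.

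In particular, under (B) and with a finite optimal value, the two sets of optimal solutions have the same Čech cohomology.

For an example put $s_+:=\max(s,0)$ and $h(\xi,\eta):=\sum_i(\xi_i)_+(\eta_i)_+$. Then $\varphi=\check\varphi$ is the indicator function of the constraints $0\le x_i\le(\eta_i)_+$. Apply Theorem 2 to $A+I$. It shows that, for every square matrix $A$ and all $f,g,c$, the sets
$$\{x\ge0\mid\langle f,x\rangle\ge c,\ (Ax+g)_i\ge0\text{ whenever }x_i>0\},$$
$$\{y\ge0\mid\langle g,y\rangle\ge c,\ (A^*y+f)_i\ge0\text{ whenever }y_i>0\}$$
have isomorphic cohomology with compact supports. These are the level sets of the two programs whose optimal values are compared at the end of [7].

We now return to arbitrary reflexive spaces, where $A$ need not be compact and optimal solutions need not exist. The following lemma takes the place of the topological argument.

**Lemma 3.** *Assume* (C). *Let $\varphi(x_0,\eta_0)$ be finite, and suppose that $\xi_0\in\tilde X$, $y_0\in Y$ satisfy*

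$$\varphi(x_0+x,\eta_0+\eta)\ge\varphi(x_0,\eta_0)+\langle\xi_0,x\rangle-\langle\eta,y_0\rangle-o(\|x\|+\|\eta\|)\tag{7}$$

*as $(x,\eta)\to0$. Then*
$$\check\varphi(y_0,\xi_0)\le\varphi(x_0,\eta_0)-\langle\xi_0,x_0\rangle+\langle\eta_0,y_0\rangle.$$

Proof: Replace $h(\xi,\eta)$ by
$$h(\xi_0+\xi,\eta_0+\eta)-\langle\xi_0+\xi,x_0\rangle-\langle\eta,y_0\rangle+\varphi(x_0,\eta_0).$$
This reduces the lemma to the case where $x_0,\eta_0,\xi_0,y_0$ and $\varphi(0,0)$ are all zero. We must then show that $h(0,\cdot)\ge0$.

Since $\varphi(0,0)=0$, we have $h(\cdot,0)\ge0$. By (7) and convexity, $\varphi(\cdot,0)\ge0$. So the biconjugate of $h(\cdot,0)$, which is its lower semicontinuous hull, vanishes at $0$. Hence there are points $\xi'$ arbitrarily near $0$ with $h(\xi',0)$ arbitrarily small.

Suppose that $h(0,-k)<-\gamma<0$ for some $k\in\tilde Y$. By upper semicontinuity there is $\rho>0$ such that $h(\xi,-k)<-\gamma$ for $\|\xi\|\le2\rho$. Since $0$ lies between $-k$ and $tk$, convexity in the second variable and $h(\xi,0)\ge0$ give

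$$h(\xi,tk)\ge t\gamma\qquad\text{for }\|\xi\|\le2\rho,\ t>0.\tag{8}$$

Let $\sigma>0$. Choose $\xi'$ with $\|\xi'\|\le\rho$ and $h(\xi',0)<\sigma$. Then choose $t\in(0,\sigma)$ with $h(\xi',tk)<\sigma$.

By (8), the epigraph of $h(\cdot,tk)$ misses the open convex set $\{\|\xi\|<2\rho\}\times(-\infty,t\gamma)$. A separating hyperplane cannot be vertical, because $h(\xi',tk)$ is finite. So there are $x\in X$ and a real $a$ with
$$h(\xi,tk)\ge\langle\xi,x\rangle+a\quad\text{for all }\xi,\qquad a\ge t\gamma+2\rho\|x\|.$$
Taking $\xi=\xi'$ gives $\rho\|x\|<\sigma$. Moreover (6) gives
$$\varphi(x,tk)\le-a\le-t\gamma-2\rho\|x\|.$$
As $\sigma\to0$, the points $(x,tk)$ tend to $0$, and this inequality contradicts (7). q.e.d.

For fixed $A$, let $\operatorname{cl}M$ and $\operatorname{cl}\check M$ denote the upper semicontinuous envelopes of $M$ and $\check M$ as functions of $(f,g)$, in the norm topology.

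**Theorem 3.** *Let $X,Y$ be reflexive. If* (B) *and* (C) *hold, then $\operatorname{cl}M(A,f,g)=\operatorname{cl}\check M(A,f,g)$.*

Proof: We show that $v:=M(A,f,g)$ is at most $\operatorname{cl}\check M(A,f,g)$. Since (B) also holds at nearby points, this implies $\operatorname{cl}M\le\operatorname{cl}\check M$ at $(f,g)$. The theorem then follows by symmetry. We may assume that $v$ is finite.

A reflexive space has an equivalent norm whose square is Fréchet differentiable, and we use such a norm on $\tilde Y$. We also use the smooth variational principle [2, Chapter I]. It states that if $q$ is proper, lower semicontinuous and bounded below on a reflexive space, and $\varepsilon>0$, then $q+w$ attains its minimum for some Fréchet differentiable $w$ with $\sup|w|<\varepsilon$ and $\sup\|w'\|<\varepsilon$.

Take $C,r$ from (3), let $0<\varepsilon<r$, and choose $N>(C-v+2\varepsilon)/\varepsilon^2$. Put
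$$p(x,\zeta):=\langle f,x\rangle-\varphi(x,Ax+g+\zeta).$$
Apply the principle to $q:=-p+N\|\zeta\|^2$, set equal to $+\infty$ for $\|\zeta\|>r$. At a minimum point $(x_0,\zeta)$ of $q+w$ we have
$$p(x_0,\zeta)-N\|\zeta\|^2\ge v-2\varepsilon.$$
Together with (3), this gives $\|\zeta\|<\varepsilon$ and $\|x_0\|\le(C-v+2\varepsilon)/r$.

Let $-e\in\tilde X$ and $y_0\in Y$ be the two partial derivatives of $N\|\zeta\|^2+w$ at this point. Then $\|e\|<\varepsilon$, and minimality yields (7) with
$$\eta_0:=Ax_0+g+\zeta,\qquad\xi_0:=A^*y_0+f+e.$$
By Lemma 3,
$$\begin{aligned}\check M(A,f+e,g+\zeta)&\ge\langle g+\zeta,y_0\rangle-\check\varphi(y_0,\xi_0)\\&\ge p(x_0,\zeta)+\langle e,x_0\rangle\\&\ge v-2\varepsilon-\varepsilon\|x_0\|.\end{aligned}$$
Let $\varepsilon\to0$. q.e.d.

For the following class of functions, separate convexity is exactly what the symmetric property requires.

(D) There are a nonempty bounded set $D\subseteq X$ and a constant $L$ with these properties. Each $\varphi(\cdot,\eta)$ is convex, lower semicontinuous, and finite exactly on $D$. For $x\in D$, the function $\varphi(x,\cdot)$ is Lipschitz with constant $L$.

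**Theorem 4.** *Let $X,Y$ be reflexive, and let $\varphi$ satisfy* (D). *The following are equivalent:*

(i) *There is a function $\check\varphi$ with $M(A,f,g)=\check M(A,f,g)$ for all $A,f,g$.*

(ii) *There is a function $\check\varphi$ with $M(0,f,g)=\check M(0,f,g)$ for all $f,g$.*

(iii) *$M(0,f,\cdot)$ is convex for every $f$.*

*In that case one may define $\check\varphi$ by* (6), *with $h:=M(0,\cdot,\cdot)$.*

Proof: Clearly (i) implies (ii). Since $\check M(0,f,\cdot)$ is a supremum of affine functions, (ii) implies (iii).

Assume (iii), and put $R:=\sup_{x\in D}\|x\|$. The function $h$ is finite, because $D$ is bounded and $\varphi(\cdot,\eta)$ has a continuous affine minorant. It is convex in each variable, and Lipschitz with constants $R$ in $\xi$ and $L$ in $\eta$. The Fenchel–Moreau theorem gives the first formula in (6). Define $\check\varphi$ by the second, so that (C) holds.

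Then $\check\varphi(y,\xi)=+\infty$ for $\|y\|>L$, and
$$-h(\xi,0)\le\check\varphi(y,\xi)\le\check\varphi(y,\xi')+R\|\xi-\xi'\|.$$
Hence $\check M<+\infty$, and
$$\check M(A,f',g')\le\check M(A,f,g)+R\|f'-f\|+L\|g'-g\|.$$
The same is true of $M$. So (B) holds everywhere, and both value functions are upper semicontinuous. Theorem 3 gives (i). q.e.d.

Our last application is to capacities. Let $K$ be a measurable space, and let $G:K\times K\to[0,\infty]$ be measurable for the product $\sigma$-algebra. For finite positive measures on $K$ write
$$G\mu(s):=\int G(s,t)\,d\mu(t),\qquad\check G\nu(t):=\int G(s,t)\,d\nu(s).$$

**Theorem 5.** *For all measurable $f,g:K\to(0,\infty)$,*
$$\sup\Big\{\int f\,d\mu\ \Big|\ G\mu\le g\ \ \mu\text{-a.e.}\Big\}=\sup\Big\{\int g\,d\nu\ \Big|\ \check G\nu\le f\ \ \nu\text{-a.e.}\Big\},$$
*where $\mu,\nu$ run over the finite positive measures. The common value may be $+\infty$.*

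Proof: Let $\mu$ be admissible on the left, and let $c<\int f\,d\mu$. By symmetry it suffices to find a measure $\nu$, admissible on the right, with $\int g\,d\nu>c$.

Let $\mu_1$ be the restriction of $\mu$ to $\{f\le j,\ 1/j\le g\le j\}$, with $j$ so large that $\int f\,d\mu_1>c$. By Tonelli's theorem,
$$\int\check G\mu_1\,d\mu_1=\int G\mu_1\,d\mu_1<\infty.$$
So we can restrict $\mu_1$ further to a set where $\check G\mu_1$ is bounded, obtaining a measure $\lambda$ with $\int f\,d\lambda>c$. Both $G\lambda$ and $\check G\lambda$ are essentially bounded for $\lambda$. By Schur's test, $Vx:=G(x\lambda)$ defines a bounded, order-preserving operator on $L^2(\lambda)$, with adjoint $V^*y=\check G(y\lambda)$.

Let $\varepsilon>0$, and take
$$X=Y=L^2(\lambda),\qquad h(\xi,\eta):=\int\xi_+\eta_+\,d\lambda,\qquad A:=(1-\varepsilon)I-V.$$
Then (C) holds, with $\varphi=\check\varphi$ the indicator function of $0\le x\le\eta_+$. For a right-hand side $g'\in L^2(\lambda)$, the constraints of (1) read

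$$x\ge0,\qquad Vx+\varepsilon x\le g'\quad\text{a.e. on }\{x>0\}.\tag{9}$$

They imply $x\le g'_+/\varepsilon$, so $M$ is locally bounded above. If $x$ satisfies (9), then $(x-|g'-g|/\varepsilon)_+$ satisfies (9) with $g$ in place of $g'$, and its distance from $x$ is at most $\|g'-g\|/\varepsilon$. Hence $M$ is upper semicontinuous at $(f,g)$. The same arguments apply to $\check M$, and Theorem 3 gives $M(A,f,g)=\check M(A,f,g)$.

Since $V1\le g$ and $1\le jg$ almost everywhere, the constant function $1/(1+\varepsilon j)$ satisfies (9) with $g'=g$. Thus $M(A,f,g)>c$ for small $\varepsilon$. Consequently there is $y\ge0$ in $L^2(\lambda)$ with $\int gy\,d\lambda>c$ and $V^*y\le f$ almost everywhere on $\{y>0\}$. Take $\nu:=y\lambda$. q.e.d.

If $K$ is a compact metric space, $G$ is lower semicontinuous and $f,g$ are continuous, the constraints in Theorem 5 hold almost everywhere exactly when they hold on the supports. In that setting the identity is Ohtsuka's [8]. His result motivated [7], whose theorems also cover general families of cones in paired spaces and are not all contained in ours.

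For $h(\xi,\eta)=h_1(\xi)+h_2(\eta)$, the equality $M=\check M$ is the duality of Toland [13] and Singer [11]. More generally, if $h$ is finite and jointly convex, both programs are partial maximizations of one function of $(x,y)$; compare Auchmuty [1]. That argument does not apply to a function such as $\xi_+\eta_+$. Ekeland [4] and Penot [9] relate critical points of nonconvex problems through the Legendre transform. The proof of Theorem 3 follows this idea, with Lemma 3 as its new ingredient. Tudisco and Zhang [14] prove a related duality for variational eigenvalues of pairs of homogeneous convex functions.

Integration with respect to $\chi$ goes back to Viro [15] and Schapira [10], and Lemma 1 is the mechanism behind Schapira's inversion formula. Tamarkin's Fourier transform [12] is a sheaf-theoretic counterpart of the transform in (A.3). Khovanskii and Novikov [6] connect Euler integration with a duality for convex-concave projective sets, which is a homogeneous relative of (6). To our knowledge, the characterizations in Theorems 1 and 4, and the results for separately convex $h$ in Theorems 2 and 3, are new.

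One question is not settled here. Condition (A.1) is not necessary for equality of the optimal values. For example, with $m=n=1$, let $\varphi$ be the indicator function of $x\in\{0,1\}$, and let $\check\varphi(y,\xi)$ be $-\xi_+$ for $y=0$ and $+\infty$ otherwise. Then $M=\check M=f_+$, while at low levels $S$ has two points and $\check S$ has one. We have characterized the equality of optimal values alone only under (D).
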